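\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,a4wide,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\DD}{\mathbb{D}}

\title{The Instance-Wise Complexity of Finding\\ the Best Expert on Many Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner adaptively requests noisy evaluations of $n$ experts on $d$ tasks and must find the best expert. Of any two experts, one is at least as good as the other on every task. The known guarantee for this problem is a sum of $n-1$ two-expert complexities, which is optimal in the worst case over instances with given Euclidean gaps. We determine the number of queries that each instance requires, up to poly-logarithmic factors, for all $n$, $d$ and confidence levels. The answer is an explicit max--min formula. It can be of order $n+d$ when the known bound is of order $nd/\log n$. The gain comes from suboptimal experts, who reveal tasks on which many other experts can be eliminated. One algorithm attains the formula with no knowledge of the instance. Conversely, given any matrix of mean performances, every correct algorithm needs that many queries on a matrix in which each pair of experts has the same gap profile up to constant factors.
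\end{abstract}

\section{Introduction}

Suppose that we must select the best of $n$ experts, and that we may test any expert on any of $d$ tasks. Testing expert $i$ on task $j$ returns a noisy value with mean $M_{ij}$. Saad, Verzelen and Carpentier \cite{SVC} studied this problem under a monotonicity assumption: there is an unknown ranking $\pi$ such that the rows of $M$ satisfy $M_{\pi(1)}\ge\dots\ge M_{\pi(n)}$ coordinatewise. They showed that the best expert can be found with probability $1-\delta$ using, up to logarithmic factors,
\begin{equation}\label{eq:svc}
\log(1/\delta)\sum_{m=2}^n G_m \quad\text{queries},\qquad G_m:=\frac{d}{\|M_{\pi(1)}-M_{\pi(m)}\|_2^2}\ .
\end{equation}
For two experts, they proved a matching lower bound for every gap vector, sparse or dense. For general $n$, their lower bound concerns the worst matrix with given Euclidean gaps, and its proof uses matrices whose tasks are all identical. This leaves open the cost of a given instance when there are many experts and the choice of task matters.

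That cost can be far below \eqref{eq:svc}. Suppose that, for each power of two $2^r<n$, one task is solved by exactly the top $2^r$ experts, and that the other tasks are uninformative. Then $\sum_m G_m$ is of order $nd/\log n$. However, two random experts differ with constant probability on the task solved by the top half. We can find this task with about $d$ queries, use it to discard half of the experts, and repeat. The total is $n+d$ up to logarithms.

On a general matrix the gaps have many sizes, and the sizes interact. A task with a small gap may be affordable only on a small sample of experts. That sample may still contain a good expert, who reveals a rare task with a large gap. This task lets the learner handle a larger sample, which contains a better expert, and so on. An optimal algorithm must find such chains of improvements on its own, and a lower bound must rule out all of them.

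We show that a single quantity $\cC_\delta(M)$ captures the outcome. It is defined in Section~\ref{sec:comp}, where we compare it with \eqref{eq:svc} and evaluate it on examples. In Section~\ref{sec:alg} we give an algorithm whose expected number of queries is $O(\cC_\delta\log^8(2\cC_\delta))$. In Section~\ref{sec:low} we prove a lower bound of order $\cC_\delta/\log^3(2n)$ in a neighbourhood of every matrix. The upper bound holds throughout the same neighbourhood, so the two results determine the local minimax complexity of every instance. All proofs are in the appendix.

\section{Problem formulation and notation}

An environment is a family of distributions $\nu=(\nu_{ij})$ indexed by $i\in[n]=\{1,\dots,n\}$ and $j\in[d]$, with $n\ge2$. Its matrix of means is $M$, and $M_i$ is the $i$-th row.

\begin{assumption}\label{as:mono}
The entries of $M$ lie in $[0,1]$. There is a permutation $\pi$ of $[n]$ such that $M_{\pi(1)}\ge\dots\ge M_{\pi(n)}$ coordinatewise and $M_{\pi(1)}\ne M_{\pi(2)}$.
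\end{assumption}

\begin{assumption}\label{as:sg}
If $X\sim\nu_{ij}$, then $X-M_{ij}$ is $1$-sub-Gaussian.
\end{assumption}

These are the assumptions of \cite{SVC} for best-expert identification. Let $\cM_{n,d}$ be the set of matrices satisfying Assumption~\ref{as:mono}. We say that expert $\pi(k)$ has \emph{rank} $k$. Suboptimal experts may be tied, and ties are broken arbitrarily.

At each step the learner chooses a pair $(i,j)$, based on the past and on its own randomness, and receives a fresh sample from $\nu_{ij}$. After $N$ queries it stops and outputs an expert $\hat k$. It is \emph{$\delta$-accurate} if, in every environment satisfying both assumptions, it stops almost surely and $\PP(\hat k\ne\pi(1))\le\delta$.

The \emph{gap profile} of the ranks $k$ and $m$ is the function
\[
p^M_{k,m}(h):=\frac1d\,\big|\{j: M_{\pi(k)j}-M_{\pi(m)j}\ge h\}\big|,\qquad h>0 .
\]
For $M^0\in\cM_{n,d}$, let $\DD_{M^0}$ be the set of environments satisfying both assumptions whose means $M$ obey
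\begin{equation}\label{eq:class}
p^M_{k,m}(h/4)\ge \tfrac12\, p^{M^0}_{k,m}(h)\quad\text{and}\quad p^{M^0}_{k,m}(h/4)\ge \tfrac12\, p^{M}_{k,m}(h)\qquad\text{for all }k<m,\ h>0 .
\end{equation}
This class contains every sub-Gaussian environment with means $M^0$. It fixes the gap profile of every pair of ranks up to constants, and hence every $\ell_q$ distance between experts. It leaves unknown which expert has which rank and which tasks carry the gaps.

\paragraph{Notation:} Throughout, $\delta\in(0,1/4]$ and $\ell:=\log(1/\delta)>1$. We write $x\vee y=\max(x,y)$, $x_+=x\vee0$ and $1/0=\infty$. The letters $c,c'$ denote positive numerical constants, and $\asymp$ denotes equality up to such constants.

\section{Related work}

\paragraph{Ranking under monotonicity:} The monotone model comes from the batch literature \cite{FMR,PCV}. Its active version is due to \cite{SVC}, where \eqref{eq:svc} is Theorem~5.2 and the two lower bounds recalled above are Theorems~6.1 and~6.3. We know of no improvement of \eqref{eq:svc} by more than logarithmic factors at fixed confidence. The class $\DD_{M^0}$ extends to all $n$, up to constants, the class of permuted gap vectors used there for $n=2$. Our lower bound also borrows the averaging over permutations of tasks from \cite{SVC} and from Castro \cite{Castro}.

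\paragraph{Finding a task and then using it:} Graf, Thuot and Verzelen \cite{GTV} cluster the rows of a matrix that has exactly two distinct rows. They find one discriminative column and apply it to every row, and their lower bound is tight when the gap vector takes two values. This is the closest earlier use of a shared task. Our problem involves up to $n$ distinct rows and many such tasks, each of which changes the cost of finding the others. For Condorcet winners in duelling bandits, Saad, Thuot and Verzelen \cite{STV} establish a trade-off between locating informative entries and certifying their signs, with a separate search in each row. Separating search from verification is an idea of Karnin \cite{Karnin}.

\paragraph{Best arms and good arms:} For $d=1$ our problem is best-arm identification \cite{MT}. Katz-Samuels and Jamieson \cite{KJ} showed that the cost of finding one of the top $k$ arms is governed by sums of the form $k^{-1}\sum_{m>k}\Delta_m^{-2}$, and sums of this form appear inside $\cC_\delta$. Our screening routine is related to sequential halving \cite{KKS}. Searching over a grid of gap sizes and frequencies follows \cite{JHR,SVC}. The device of swapping two arms until one of them has been sampled often is from Simchowitz, Jamieson and Recht \cite{SJR}.

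\paragraph{Link to nuts and bolts:} With binary entries and no noise, a query compares a row with a column, as in the nuts and bolts problem \cite{Alon}. Goswami and Jacob \cite{GJ} recover the whole matrix in that case, using randomly discovered inversions as pivots, and they also define optimality through a neighbourhood of the instance. Their model has a single gap size.

\section{The complexity of an instance}\label{sec:comp}

Think of $\theta\in[0,1]^d$ as a vector of \emph{records}: the learner has seen some expert reach level $\theta_j$ on task $j$. An expert who falls short of a record cannot be the best. For each rank $k$, define
\[
u_k(\theta):=\frac1d\,\big\|(M_{\pi(k)}-\theta)_+\big\|_2^2\ ,\qquad v_k(\theta):=\big\|(\theta-M_{\pi(k)})_+\big\|_\infty^2\ .
\]
The sequence $u_k$ is non-increasing and $v_k$ is non-decreasing. Informally, it takes $1/v_k$ queries to see that the expert of rank $k$ falls short, if we know where to look. It takes $1/u_k$ queries to see that this expert breaks a record, since the task must be searched for. Set
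\[
F(\theta):=\sum_{m=2}^n\frac1{v_m(\theta)}\ ,\qquad
R_k(\theta):=\frac1{u_k(\theta)}+\frac1k\sum_{m>k}\frac1{u_k(\theta)\vee v_m(\theta)}\ .
\]
Then $\ell F(\theta)$ is the cost of \emph{finishing} with the present records. The quantity $R_k(\theta)$ is the cost of \emph{raising} a record with a sample of $n/k$ experts. Such a sample contains about one expert from the top $k$, and each member is examined until it falls short or has received $1/u_k$ queries. Our complexity is the cost of the cheapest move at the worst records:
\begin{equation}\label{eq:C}
\boxed{\ \cC_\delta(M):=\sup_{\theta\in[0,1]^d}\ \min\Big\{\log(1/\delta)\,F(\theta),\ \min_{1\le k\le n}R_k(\theta)\Big\}\ }
\end{equation}

The bound \eqref{eq:svc} follows from using only the move $k=1$.

\begin{proposition}\label{prop:basic}
Let $M\in\cM_{n,d}$ and $H_\infty:=\sum_{m\ge2}\|M_{\pi(1)}-M_{\pi(m)}\|_\infty^{-2}$. Then
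\[
G_2\vee \ell H_\infty\ \le\ \cC_\delta(M)\ \le\ 8\ell\sum_{m=2}^nG_m\ ,\qquad \lim_{\delta\to0}\frac{\cC_\delta(M)}{\log(1/\delta)}=H_\infty\ .
\]
\end{proposition}

In particular $\cC_\delta\ge n-1$ and $\sum_mG_m\le\min(n,d)\,\cC_\delta$. At fixed $\delta$, the gain over \eqref{eq:svc} is therefore at most of order $\min(n,d)$. When all nonzero gaps have the same size, the supremum can be computed.

\begin{proposition}\label{prop:two}
Let $M\in\cM_{n,d}$ satisfy $M_{ij}\in\{\beta_j,\beta_j+h\}$ for some $h>0$ and $\beta\in\mathbb R^d$. Let $s_{k,m}$ be the number of tasks on which the ranks $k$ and $m$ differ. Then
\[
\cC_\delta(M)\asymp\frac{n\log(1/\delta)+\Gamma}{h^2}\ ,\qquad \Gamma:=\max_{2\le m\le n}\ \min_{k<m}\ \frac mk\cdot\frac{d}{s_{k,m}}\ .
\]
\end{proposition}

We give four examples, with $\delta=1/4$. The first three have entries in $\{0,1\}$ and follow from Proposition~\ref{prop:two}.
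\begin{enumerate}
\item \emph{Needle.} The suboptimal experts are identical, and the best expert solves one more task. Then $\Gamma=nd$, and \eqref{eq:svc} is tight.
\item \emph{Ladder.} Take the example of the introduction, with $n=2^q$ and $q\le d$. Choosing for $k$ the largest power of two below $m$ gives $\Gamma=2d$. So $\cC_\delta\asymp n+d$, while $\sum_mG_m\ge(n-1)d/q$. If $q$ divides $d$, replace each informative task by $d/q$ tasks with gap $\sqrt{q/d}$. All Euclidean distances between experts are unchanged, but now $\cC_\delta\ge(n-1)d/q$. Hence these distances do not determine the complexity.
\item \emph{Strong winner.} Let $d\ge2n$. There are $n$ tasks solved only by the best expert and, for $2\le k<n$, one task solved by exactly the top $k$. Then $\Gamma\asymp d\max_m\min(m/n,1/m)\asymp d/\sqrt n$, while $\sum_mG_m\asymp d$. The bottleneck lies at rank $\sqrt n$.
\item \emph{Two gap sizes.} Let $d=n=K^3$ with $K\ge3$. Start from the zero matrix and give the best expert $1/3$ on task $2$. Add two advantages for the top $K$ experts: $1/K$ on every task, and $1/3$ on task $1$. With either advantage alone, $\cC_\delta\ge cn^{5/3}$. With both, $\cC_\delta\le c'n^{4/3}$ (see Appendix~\ref{app:comp}). The small gap serves to find one good expert, who then reveals the large gap.
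\end{enumerate}

\section{Best expert identification}\label{sec:alg}

\subsection{The algorithm}

The algorithm works in phases. Phase $t$ uses the budget parameter $B=4^t$ and the $S=t+1$ \emph{scales} $\cH=\{1,1/2,\dots,2^{-t}\}$. Note that $Bh^2$ is a positive integer for every $h\in\cH$.

Let $\hat M_h(i,j)$ be the average of $2^{11}S/h^2$ samples from $\nu_{ij}$. It is computed from fresh samples the first time it is needed in the phase, and then stored. A \emph{test} is a triple $(a,j,h)$ formed by an expert, called its \emph{holder}, a task and a scale. Expert $i$ \emph{fails} this test if
\[
\hat M_h(a,j)-\hat M_h(i,j)\ge 3h/4\ .
\]

Algorithm~\ref{alg:screen} passes a list of experts through the current tests, cheapest first. Before each scale it cuts the list to an affordable length. Algorithm~\ref{alg:try} screens random lists and looks for new tests among the survivors. The finer the scale to which an expert has survived, the more random tasks it is tried on. Finally the algorithm screens all the experts and checks the result on fresh samples.

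\begin{algorithm}[!ht]
\caption{\texttt{Screen}$(P,\cT)$}\label{alg:screen}
\begin{algorithmic}
\STATE \textbf{Input}: an ordered list $P$ of experts (repetitions allowed), a set $\cT$ of tests.
\FOR{$f=1,1/2,\dots,2^{-t}$}
\STATE \textbf{Cut} $P$ to its first $Bf^2$ entries, if it is longer.
\STATE \textbf{Delete} the entries that fail a test of $\cT$ of scale $f$, and set $P_f\gets P$.
\ENDFOR
\STATE \textbf{Output}: $(P_f)_{f\in\cH}$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[!ht]
\caption{\texttt{Phase}$(t,\delta)$}\label{alg:try}
\begin{algorithmic}
\STATE \textbf{Initialize}: $\cT=\emptyset$. All random draws below are uniform and independent.
\FOR{$100S^2$ rounds}
\STATE Draw a list $P$ of $B$ experts and set $(P_f)\gets\texttt{Screen}(P,\cT)$.
\FOR{each $h\in\cH$ such that $P_h$ is not empty}
\STATE Let $b_h$ be the first entry of $P_h$.
\STATE Pair each holder $a$ of a test in $\cT$ with $Bh^2$ random tasks $j$.
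\STATE For each scale $g\le h$, pair each entry $a$ of $P_g$ with $4Sh^2/g^2$ random tasks $j$.
\STATE If some pair has $\hat M_h(a,j)-\hat M_h(b_h,j)\ge3h/2$, select one such test $(a,j,h)$.
\ENDFOR
\STATE Add the selected tests to $\cT$.
\ENDFOR
\STATE Screen the list of all $n$ experts. Output \texttt{null} if a cut removes an entry or if the number of final survivors is not one.
\STATE Let $\hat k$ be the survivor. For $i\ne\hat k$, let $(a_i,j_i,h_i)$ be a test that deleted $i$.
\STATE Output \texttt{null} if $\ell\sum_{i\ne\hat k}h_i^{-2}>B$.
\STATE \textbf{Check}: for each $i\neq\hat k$, draw $\lceil64(\ell+4S)/h_i^2\rceil$ fresh samples from each of $\nu_{a_ij_i}$ and $\nu_{ij_i}$. Output \texttt{null} unless the first average exceeds the second by at least $h_i/4$.
\STATE \textbf{Output}: $\hat k$.
\end{algorithmic}
\end{algorithm}

The procedure \texttt{Find-best}$(\delta)$ runs \texttt{Phase}$(t,\delta)$ for $t=\lceil\log_4n\rceil,\lceil\log_4n\rceil+1,\dots$ and returns the first output other than \texttt{null}. The variant \texttt{Vote-best}$(\delta)$ instead runs $\lceil4(\ell+S)\rceil$ independent copies of \texttt{Phase}$(t,1/4)$ for each such $t$. It stops when more than half of the copies return the same expert.

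\begin{theorem}\label{thm:up}
Both procedures are $\delta$-accurate. Let $M^0\in\cM_{n,d}$ and write $\cC_\delta=\cC_\delta(M^0)$. In every environment of $\DD_{M^0}$, and in particular when $M=M^0$:
\begin{itemize}
\item \texttt{Find-best}$(\delta)$ satisfies $\EE[N]\le c\,\cC_\delta\log^8(2\cC_\delta)$.
\item With probability at least $1-\delta$, \texttt{Vote-best}$(\delta)$ returns $\pi(1)$ after at most $c\log(1/\delta)\,\cC_{1/4}\log^9(2\cC_{1/4})$ queries.
\end{itemize}
\end{theorem}

\subsection{Discussion}

Neither procedure knows $M^0$. The second guarantee has the high-probability form used in \cite{SVC}. By Proposition~\ref{prop:basic} it never exceeds \eqref{eq:svc} by more than logarithmic factors. On the ladder it is smaller by a factor $\min(n,d)$, up to logarithms.

The algorithm stores only $O(S^3)$ tests and never forms a vector of records. That vector appears in the analysis, where it is built from the numbers of experts who pass the tests at each scale. By \eqref{eq:C}, either the present tests suffice to finish, or some $R_k(\theta)$ is small. In the second case we show that, with constant probability, the next round removes a quarter of the suboptimal experts who pass at some scale. This can happen only $O(S^2)$ times.

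\section{Lower bound}\label{sec:low}

\begin{theorem}\label{thm:low}
Let $M^0\in\cM_{n,d}$. For every $\delta$-accurate algorithm, which may depend on $M^0$, there is an environment in $\DD_{M^0}$ with standard Gaussian noise in which
\[
\PP\Big(N\ge c\,\frac{\cC_\delta(M^0)}{\log^3(2n)}\Big)\ge\frac14\ .
\]
\end{theorem}

The hard instances have a simple form. Take $\theta$ nearly attaining \eqref{eq:C} and cut each column of $M^0$ at its record:
\[
M^0=\min(M^0,\theta)+(M^0-\theta)_+\ .
\]
Permute the columns of the second term only, relabel the experts, and divide by two to stay in $[0,1]$. Under the first term alone, the top $m$ experts are within $\sqrt{v_m}$ of each other on every task. This limits how well a learner can concentrate its queries on the top $k$, simultaneously for all $k$. Since every $R_k(\theta)$ is large, the learner does not notice the second term. Since $\ell F(\theta)$ is large, it cannot finish without that term.

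As in \cite{SVC}, the class must be allowed to move gaps between tasks. If it only relabelled rows and columns, a learner who knows $M^0$ could recognise an informative task from its baseline difficulty.

\begin{corollary}\label{cor:main}
For every $M^0\in\cM_{n,d}$ and $\delta\le1/4$, with $\cC_\delta=\cC_\delta(M^0)$,
\[
\frac{c\,\cC_\delta}{\log^3(2n)}\ \le\ \inf_{A\ \delta\text{-accurate}}\ \sup_{\nu\in\DD_{M^0}}\EE_{\nu,A}[N]\ \le\ c'\,\cC_\delta\log^8(2\cC_\delta)\ ,
\]
and one algorithm attains the upper bound for all $M^0$ at once.
\end{corollary}

By Proposition~\ref{prop:basic}, $\log(2\cC_\delta)\le\log(16nG_2)+\log\log(1/\delta)$, so the two sides differ by a poly-logarithmic factor.

\section{Conclusion}

The cost of finding the best expert depends on the gaps between suboptimal experts as well as on their gaps to the best one. Formula \eqref{eq:C} describes this dependence for every instance, in the local minimax sense of Corollary~\ref{cor:main}. We have not optimised the constants or the powers of the logarithms, and the exact logarithmic factors remain open. Two further questions are the corresponding formula for selecting the top $K$ experts, and the complexity when the best expert dominates the others but these are not ordered.

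\appendix

\section{Proofs for Section~\ref{sec:comp}}\label{app:comp}

In all the proofs, rows are indexed by rank, and we omit the argument $\theta$. The definition of $R_k$ gives
\begin{equation}\label{eq:R}
\frac1k\sum_{i=1}^n\frac1{u_k\vee v_i}\ \le\ R_k\ \le\ \frac{m}{k\,u_k}+\frac1k\sum_{i>m}\frac1{u_k\vee v_i}\qquad\text{for every }m\ge k .
\end{equation}
We also have
\begin{equation}\label{eq:one}
\min\{\ell F,R_1\}\le2\ell\sum_{m=2}^n\frac1{u_1\vee v_m}\ .
\end{equation}
Indeed, if $v_2\ge u_1$, the sum equals $F$. Otherwise its first term is $1/u_1$, so $R_1$ is at most twice the sum.

\begin{proof}[Proof of Proposition~\ref{prop:basic}]
For $\theta=M_1$, every $R_k$ is infinite and $F=H_\infty$. For $\theta=M_2$, we have $R_1\ge G_2$, while $F$ and the other $R_k$ are infinite. This gives the lower bound.

For any $\theta$, we have $0\le M_{1j}-M_{mj}\le(M_{1j}-\theta_j)_++\sqrt{v_m}$. Hence $1/G_m\le4(u_1\vee v_m)$, and \eqref{eq:one} gives the upper bound.

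Let $\gamma=\|M_1-M_2\|_\infty$ and $\varepsilon\in(0,1)$. If $\theta\ge M_1-\varepsilon\gamma$ coordinatewise, then $F\le(1-\varepsilon)^{-2}H_\infty$. Otherwise $R_1\le n/u_1\le nd/(\varepsilon\gamma)^2$, which does not depend on $\delta$. The limit follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
Here $H_\infty=(n-1)/h^2$. Take $\theta=M_m$ with $m\ge2$. Then $v_1=\dots=v_m=0$, so $F=\infty$, and $R_k=\infty$ for $k\ge m$. For $k<m$, we have $u_k=h^2s_{k,m}/d$ and $R_k\ge m/(ku_k)$ by \eqref{eq:R}. Thus $\cC_\delta\ge h^{-2}\max\{(n-1)\ell,\Gamma\}$.

Conversely, fix $\theta$ and let $m$ be the number of ranks $i$ with $v_i\le h^2/4$. If $m\le1$, then $F\le4n/h^2$. Otherwise $\theta\le M_m+h/2$, so $u_k\ge h^2s_{k,m}/(4d)$ for $k<m$. Then \eqref{eq:R} gives $\min_kR_k\le4(\Gamma+n)/h^2$.
\end{proof}

\paragraph{Example 4.} Suppose both advantages are present, fix $\theta$, and use \eqref{eq:R}.
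\begin{itemize}
\item If $v_2\ge1/36$, then $F\le36n$.
\item If $v_2<1/36\le v_{K+1}$, then $u_1\ge1/(36d)$ and $R_1\le36(Kd+n)$.
\item If $1/(4K^2)\le v_{K+1}<1/36$, then $u_K\ge1/(36d)$ and $R_K\le36d+4Kn$.
\item If $v_{K+1}<1/(4K^2)$, then $u_K\ge1/(4K^2)$ and $R_K\le4Kn$.
\end{itemize}
So $\cC_\delta\le c'K^4$. Without the advantage on every task, Proposition~\ref{prop:two} applies, and $m=n$ gives $\Gamma\ge K^5$. Without the advantage on task $1$, take $\theta=M_2$. Then only $R_1$ is finite, and $R_1\ge(n-K)K^2$.

\section{Proof of Theorem~\ref{thm:up}}

Label the experts by their ranks, so that expert $1$ is the best. Put $C=\cC_\delta(M^0)$. Fix a phase $t\ge\lceil\log_4n\rceil$, so that $n\le B$ and $S\ge2$. Part~1 bounds the cost and the error of the phase. Part~2 shows that any set of tests is either sufficient or cheap to improve. Part~3 shows that the phase succeeds when
\begin{equation}\label{eq:B}
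B\ge2^{16}\,S\,C\ .
\end{equation}

\paragraph{Part 1: cost and error.} Call an estimate $\hat M_h(i,j)$ \emph{accurate} if it is within $h/8$ of $M_{ij}$.

\begin{lemma}\label{lem:cost}
\texttt{Phase}$(t,\delta)$ makes at most $cS^7B$ queries. It outputs a wrong expert with probability at most $\delta e^{-4S}$. With probability at least $0.99$, all the estimates it computes are accurate.
\end{lemma}

\begin{proof}
There are at most $100S^2$ tests of each scale, and so at most $100S^3$ holders. A round, or the final screening, requests at most $2Bh^2(100S^2+100S^3+4S^2)$ estimates of scale $h$. The whole phase therefore requests at most $2^{15}S^5Bh^2$ of them. Each costs $2^{11}S/h^2$ queries, and there are $S$ scales. The check is made only if $\ell\sum_ih_i^{-2}\le B$, so it costs at most $cSB$. This proves the first claim.

Given the past, a new estimate is inaccurate with probability at most $2e^{-16S}$. There are at most $2^{16}S^54^{S-1}$ estimates, and a union bound gives the third claim.

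A wrong output requires the check to succeed for $i=1$, although $M_{a_1j_1}-M_{1j_1}\le0$. With $m$ samples on each side, the difference of averages exceeds its mean by $h/4$ with probability at most $e^{-mh^2/64}$. In the check, this is at most $\delta e^{-4S}$.
\end{proof}

Now generate all the estimates $\hat M_h(i,j)$ in advance, and clip each to $[M_{ij}-h/8,M_{ij}+h/8]$. The \emph{ideal run} uses the clipped values and the same draws of experts and tasks as the real run. By Lemma~\ref{lem:cost}, the two runs coincide with probability at least $0.99$. We study the ideal run conditionally on the table of estimates. The draws of experts and tasks remain uniform and independent. For every test $(a,j,h)$ and every expert $i$,
\begin{equation}\label{eq:test}
M_{aj}-M_{ij}\ge h\quad\Longrightarrow\quad i\text{ fails the test}\quad\Longrightarrow\quad M_{aj}-M_{ij}\ge h/2\ .
\end{equation}

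\paragraph{Part 2: finish or improve.} For $h\in\cH\cup\{2\}$, let $A_h$ be the set of all experts who fail no current test of scale at least $h$. These sets increase with $h$, and $A_2=[n]$. By \eqref{eq:test}, each contains expert $1$. Put
\[
r_h:=|A_h|-1\ ,\qquad\rho_h:=1+\lceil r_h/2\rceil\ .
\]
Then $\rho_h$ is non-decreasing in $h$, and $|A_h|/2\le\rho_h\le|A_h|$.

\begin{lemma}\label{lem:dich}
Under \eqref{eq:B}, at least one of the following holds.
\begin{enumerate}
\item[(a)] $\ell\,r_h\le128\,Ch^2$ for all $h\in\cH\cup\{2\}$.
\item[(b)] There are scales $g\le h$ in $\cH$ and a rank $k<\rho_h$ such that $g^2\ge2^{-12}/C$ and
\[
|A_{2f}|\le2^{13}Ckf^2\quad\text{for all }f\in\cH\text{ with }f\ge g\ ,\qquad p^M_{k,\rho_h}(2h)\ge\frac{g^2}{Sh^2}\ .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
In this proof $u$, $v$, $F$ and $R$ refer to $M^0$. Define $\theta\in[0,1]^d$ by
\[
\theta_j:=\min\Big\{M^0_{1j},\ \min_{f\in\cH}\big(M^0_{\rho_f,j}+8f\big)\Big\}\ .
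\]
By monotonicity of the columns, and because $v_m\le1$,
\begin{equation}\label{eq:v}
v_m\le64h^2\qquad\text{for all }h\in\cH\cup\{2\}\text{ and }m\le\rho_h\ .
\end{equation}
Hence $F\ge(\rho_h-1)/(64h^2)\ge r_h/(128h^2)$. If $\ell F\le C$, this gives (a).

Otherwise, by \eqref{eq:C}, there is a $k$ with $R_k\le C$. In particular $1/C\le u_k\le1$. Let $g$ be the power of two such that $2^{-12}u_k<g^2\le2^{-10}u_k$. Then $g^2\ge2^{-12}/C\ge1/B$, so $g\in\cH$. For $f\ge g$ and $m\le\rho_{2f}$, \eqref{eq:v} gives $u_k\vee v_m\le2^{12}f^2$. By \eqref{eq:R},
\[
C\ge R_k\ge\frac{\rho_{2f}}{2^{12}kf^2}\ge\frac{|A_{2f}|}{2^{13}kf^2}\ .
\]

It remains to find $h$. Let $y_j=(M^0_{kj}-\theta_j)_+$, and consider a task with $y_j>0$. Then $\theta_j<M^0_{1j}$, so $\theta_j=M^0_{\rho_f,j}+8f$ for some $f\in\cH$. The gap $z=M^0_{kj}-M^0_{\rho_f,j}=y_j+8f$ lies in $(8f,1]$. Let $h(j)\ge f$ be the scale with $8h(j)\le z<16h(j)$. Since $\rho_{h(j)}\ge\rho_f$,
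\[
M^0_{kj}-M^0_{\rho_{h(j)},j}\ge8h(j)\qquad\text{and}\qquad y_j<16h(j)\ .
\]
If $h(j)<g$, then $y_j^2\le64g^2\le u_k/2$. Averaging $y_j^2$ over the tasks gives
\[
u_k\le\frac{u_k}2+256\sum_{h\in\cH,\ h\ge g}h^2\,p^{M^0}_{k,\rho_h}(8h)\ .
\]
So some $h\ge g$ has $h^2p^{M^0}_{k,\rho_h}(8h)\ge u_k/(512S)\ge2g^2/S$. As this is positive, $k<\rho_h$. The first inequality in \eqref{eq:class} now gives (b).
\end{proof}

\paragraph{Part 3: progress.} Call a round \emph{productive} if, for some $h\in\cH$ with $r_h\ge1$, it lowers $r_h$ to at most $3r_h/4$.

\begin{lemma}\label{lem:prog}
Assume \eqref{eq:B}. If (b) holds at the start of a round, then the round is productive with conditional probability at least $1/5$.
\end{lemma}

\begin{proof}
Take $g,h,k$ from (b). View the random list as an infinite sequence of independent uniform experts, which the first cut reduces to $B$ terms.

We first show that the cuts are harmless. Let $f_0\ge g$ be a scale and let $D\subseteq A_{f_0}$ have at least $k$ elements. Consider the first term of the sequence that lies in $D$. It fails no test of scale at least $f_0$. If it is lost at the cut of a scale $f\ge f_0$, then at least $Bf^2$ earlier terms lie in $A_{2f}$. In that case, the first $Bf^2$ terms lying in $A_{2f}$ all avoid $D$. By (b) and \eqref{eq:B}, this has probability at most
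\[
\big(1-k/|A_{2f}|\big)^{Bf^2}\le\exp\big(-2^{-13}B/C\big)\le e^{-8S}\ .
\]
So the first term in $D$ belongs to $P_{f_0}$, except with probability $Se^{-8S}\le e^{-8}$.

Apply this with $f_0=h$ and $D=A_h$, which is allowed because $|A_h|\ge\rho_h>k$. Except with probability $e^{-8}$, the entry $b_h$ exists and equals the first term $b$ of the sequence in $A_h$. Let $q$ be the position of $b$ when $A_h$ is sorted by rank. Then $q$ is uniform on $[r_h+1]$, and $r_h\ge1$ because $\rho_h\ge2$. The range
\begin{equation}\label{eq:q}
\rho_h\le q\le2+\lfloor3r_h/4\rfloor
\end{equation}
is contained in $[r_h+1]$ and has at least $(r_h+3)/4$ elements. So \eqref{eq:q} holds with probability at least $1/4$, and it implies that $b$ has rank at least $\rho_h$.

Next we find an expert $a\le k$ who is compared with $b_h$. If $[k]\subseteq A_g$, take $f_0=g$ and $D=[k]$. Except with probability $e^{-8}$, the list $P_g$ contains some $a\le k$, who is paired with $4Sh^2/g^2$ tasks. Otherwise some expert in $[k]$ fails a test. By \eqref{eq:test}, the holder $a$ of this test has a smaller rank. This holder is paired with $Bh^2\ge4Sh^2/g^2$ tasks, where we used $g^2\ge2^{-12}/C$ and \eqref{eq:B}.

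On these events, a random task satisfies $M_{aj}-M_{bj}\ge2h$ with probability at least $p^M_{k,\rho_h}(2h)\ge g^2/(Sh^2)$. Except with conditional probability $e^{-4}$, such a task is drawn. Its estimated gap is at least $3h/2$, so some test $(a',j',h)$ is selected. Any selected test has $M_{a'j'}-M_{bj'}\ge h$. By monotonicity and \eqref{eq:test}, $b$ and all experts of larger rank fail it. The new value of $r_h$ is then at most $q-2\le3r_h/4$.

All of this happens with probability at least $1/4-2e^{-8}-e^{-4}>1/5$.
\end{proof}

\begin{lemma}\label{lem:succ}
Under \eqref{eq:B}, \texttt{Phase}$(t,\delta)$ outputs expert $1$ with probability at least $0.9$.
\end{lemma}

\begin{proof}
Consider the ideal run. The numbers $r_h$ never increase, so (a) remains true once it holds. As $r_h<4^t$, there are at most $S(1+t\log_{4/3}4)\le5S^2$ productive rounds. By Lemmas~\ref{lem:dich} and~\ref{lem:prog} and Hoeffding's inequality, (a) fails after the last round with probability at most
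\[
\PP\big(\mathrm{Bin}(100S^2,1/5)\le5S^2\big)\le e^{-4.5S^2}\le0.01\ .
\]

Suppose that (a) holds. For $f\in\cH$ we have $r_{2f}\le512Cf^2<Bf^2$. Since $Bf^2$ is an integer, $|A_{2f}|\le Bf^2$, and the final screening loses no entry at a cut. At the finest scale $r_{2^{-t}}\le128C/B<1$, so expert $1$ is the only survivor. At most $r_{2f}$ experts are deleted at scale $f$, so
\[
\ell\sum_{i\ne1}h_i^{-2}\le\sum_{f\in\cH}\frac{\ell\,r_{2f}}{f^2}\le512\,SC\le B\ .
\]
By \eqref{eq:test}, $M_{a_ij_i}-M_{ij_i}\ge h_i/2$ for every $i\ne1$. The check therefore fails with probability at most $n\delta e^{-4S}\le0.01$. The real run differs from the ideal run with probability at most $0.01$.
\end{proof}

\paragraph{Conclusion:} Let $t^*$ be the smallest $t\ge1$ satisfying \eqref{eq:B}. All larger $t$ satisfy it too. Since $C\ge n-1$, we have $t^*\ge\lceil\log_4n\rceil$. Moreover $t^*\le c\log(2C)$ and $4^{t^*}\le cC\log(2C)$.

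By Lemma~\ref{lem:cost}, \texttt{Find-best} errs with probability at most $\sum_t\delta e^{-4(t+1)}\le\delta$. By Lemma~\ref{lem:succ}, it starts phase $t$ with probability at most $10^{-(t-t^*)_+}$. Therefore
\[
\EE[N]\le c\sum_{t\ge1}(t+1)^7\,4^t\,10^{-(t-t^*)_+}\le c'\,C\log^8(2C)\ .
\]

For \texttt{Vote-best}, define $t^*$ using $C=\cC_{1/4}(M^0)$. Each copy returns a wrong expert with probability at most $0.1$. By Hoeffding's inequality, more than half of the copies at step $t$ do so with probability at most $\exp(-0.32\cdot4(\ell+S))\le\delta e^{-(t+1)}$. For $t\ge t^*$, the same bound applies to the event that at most half of the copies return expert $1$. So with probability at least $1-\delta$ the procedure returns expert $1$ by step $t^*$. It has then made at most $c(\ell+t^*)(t^*)^74^{t^*}\le c'\ell\,C\log^9(2C)$ queries.

Taking $M^0=M$ shows that both procedures stop almost surely in every environment. \qed

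\section{Proof of Theorem~\ref{thm:low}}

Put $C=\cC_\delta(M^0)$, $L=\log(2n)$, $\Lambda=2\cdot10^5L$ and $T=\lfloor10^{-9}C/L^3\rfloor$. Choose $\theta$ such that
\begin{equation}\label{eq:theta}
\ell F\ge C/2\qquad\text{and}\qquad R_k\ge C/2\quad\text{for all }k\ .
\end{equation}

\paragraph{Part 1: the instances.} Define
\[
X_{kj}=\tfrac12\min(M^0_{kj},\theta_j)\ ,\qquad Y_{kj}=\tfrac12(M^0_{kj}-\theta_j)_+\ .
\]
Both matrices have entries in $[0,1/2]$ and non-increasing columns, and $M^0=2(X+Y)$. Moreover,
\begin{equation}\label{eq:XY}
\frac1d\|Y_k\|_2^2=\frac{u_k}4\ ,\qquad \|X_i-X_{i'}\|_\infty^2\le\frac{v_m}4\quad\text{for }i,i'\le m\ .
\end{equation}
For a permutation $\sigma$ of $[d]$, let $Z^\sigma_{kj}=X_{kj}+Y_{k\sigma(j)}$. For a permutation $\tau$ of $[n]$, let $\PP_{\tau,\sigma}$ denote the environment with standard Gaussian noise in which expert $\tau(k)$ has means $Z^\sigma_k$.

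These environments lie in $\DD_{M^0}$. To see this, fix $k<m$ and put $x=X_k-X_m\ge0$ and $y=Y_k-Y_m\ge0$. The gap vectors of $M^0$ and $Z^\sigma$ are $2(x+y)$ and $x+y\circ\sigma$. Counting coordinates,
\begin{align*}
\#\{2(x+y)\ge h\}&\le\#\{x\ge h/4\}+\#\{y\ge h/4\}\le2\,\#\{x+y\circ\sigma\ge h/4\}\ ,\\
\#\{x+y\circ\sigma\ge h\}&\le\#\{x\ge h/2\}+\#\{y\ge h/2\}\le2\,\#\{2(x+y)\ge h\}\ .
\end{align*}
This gives \eqref{eq:class}. The first line also shows that $Z^\sigma_1\ne Z^\sigma_2$.

Suppose, for a contradiction, that a $\delta$-accurate algorithm has $\PP_{\tau,\sigma}(N\le T)>3/4$ for all $\tau,\sigma$. From now on, we interrupt it if it asks for more than $T$ queries. Let $\QQ_\tau$ denote the Gaussian environment in which expert $\tau(k)$ has means $X_k$.

Draw $\tau$ and $\sigma$ uniformly and independently. Let $\PP$ and $\QQ$ be the joint laws of $\tau$, $\sigma$ and the transcript when the data come from $\PP_{\tau,\sigma}$ and $\QQ_\tau$ respectively. Under $\QQ$, the permutation $\sigma$ is independent of the pair formed by $\tau$ and the transcript. Let $N_{kj}$ be the number of queries to $(\tau(k),j)$, and let $N_k=\sum_jN_{kj}$.

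\paragraph{Part 2: the learner cannot concentrate on the top experts.}

\begin{lemma}\label{lem:swap}
Let $i\le m$, and let $s\ge1$ be an integer with $(s-1)v_m\le1/\Lambda$. Then
\[
\EE_\QQ[\min(N_i,s)]\le\frac{4T}m+s\,e^{-\Lambda/4}\ .
\]
\end{lemma}

\begin{proof}
Fix $i'\le m$ with $i'\neq i$, an integer $1\le s'\le s$, and $\tau$. Let $\tau'$ be obtained from $\tau$ by exchanging the values at $i$ and $i'$. Halt the algorithm when it asks for an $s'$-th sample from one of the experts $\tau(i),\tau(i')$, before this sample is revealed. Let $E$ be the event that it is halted because of $\tau(i)$.

The environments $\QQ_\tau$ and $\QQ_{\tau'}$ differ only on these two experts, who are sampled at most $2(s-1)$ times in total. By \eqref{eq:XY}, Lemma~\ref{lem:cm} applies with $w=2/\Lambda$ and $x=1$. It gives $\QQ_\tau(E)\le3\,\QQ_{\tau'}(E)+e^{-\Lambda/4}$.

Under $\tau'$, the event $E$ implies $N_{i'}\ge s'$. Under $\tau$, the event $N_i\ge s'$ implies $E$ or $N_{i'}\ge s'$. Averaging over $\tau$ gives
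\[
\QQ(N_i\ge s')\le4\,\QQ(N_{i'}\ge s')+e^{-\Lambda/4}\ .
\]
This also holds for $i'=i$. Sum over $s'\le s$, average over $i'\le m$, and use $\sum_{i'}N_{i'}\le T$.
\end{proof}

\begin{lemma}\label{lem:energy}
We have $\QQ\big(\sum_ku_kN_k>10^{-5}\big)\le0.04$.
\end{lemma}

\begin{proof}
For each power of two $k\le n$, let $\bar N_k$ be the sum of $N_i$ over the ranks $k\le i<2k$. There are at most $2L$ such $k$, and $2L/\Lambda=10^{-5}$. Since $u$ is non-increasing, it suffices to show that $u_k\bar N_k\le1/\Lambda$ for all of them with probability at least $0.96$. By \eqref{eq:R} and \eqref{eq:theta},
\[
\frac C2\le\frac2{u_k}+\frac1k\sum_{m\ge2k}\frac1{u_k\vee v_m}\ .
\]

If $u_k\le8/C$, then $u_k\bar N_k\le8T/C\le1/\Lambda$ surely.

Otherwise the second term is at least $C/4$. As $\sum_{m=2}^n1/m\le L$, there is an $m\ge2k$ such that $w:=u_k\vee v_m$ satisfies $m/(kw)\ge C/(4L)$. Let $s=\lceil1/(\Lambda w)\rceil$. If $\bar N_k<s$, then $u_k\bar N_k\le w(s-1)\le1/\Lambda$. If $\bar N_k\ge s$, then $\sum_{k\le i<2k}\min(N_i,s)\ge s$. By Markov's inequality and Lemma~\ref{lem:swap}, this has probability at most
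\[
\frac{4kT}{ms}+k\,e^{-\Lambda/4}\le\frac{16\Lambda LT}{C}+n\,e^{-\Lambda/4}\ .
\]
The sum of these bounds over $k$ is at most $0.0064+2Ln\,e^{-\Lambda/4}\le0.04$.
\end{proof}

\paragraph{Part 3: the learner does not notice $Y$.}

\begin{lemma}\label{lem:transfer}
Let $E$ be an event determined by $\tau$, $\sigma$ and the transcript. If $\PP(E)\ge1/5$, then $\QQ(E)\ge1/20$.
\end{lemma}

\begin{proof}
Let $W=\sum_{k,j}N_{kj}Y_{k\sigma(j)}^2$. Under $\QQ$, its conditional expectation given $\tau$ and the transcript is $\frac14\sum_ku_kN_k$, by \eqref{eq:XY} and the independence of $\sigma$. Lemma~\ref{lem:energy} and Markov's inequality give $\QQ(W>10^{-3})\le0.05$.

For each $(\tau,\sigma)$, apply Lemma~\ref{lem:cm} to $\QQ_\tau$, $\PP_{\tau,\sigma}$ and the event $E^c\cap\{W\le10^{-3}\}$, with $w=10^{-3}$ and $x=0.1$. Averaging gives
\[
\QQ(E^c)\le0.05+0.8\,e^{0.1005}+e^{-5}<0.95\ .\qedhere
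\]
\end{proof}

\paragraph{Part 4: the learner cannot finish.} For $m\ge2$, let $W_m=\sum_jN_{mj}(Z^\sigma_{1j}-Z^\sigma_{mj})^2$.

\begin{lemma}\label{lem:verif}
We have $\PP(W_m>\ell/4000)\ge1/5$.
\end{lemma}

\begin{proof}
Fix $(\tau,\sigma)$, and choose $\varepsilon\in(0,1)$ with $T\varepsilon^2\le\ell/4000$. Modify the environment by giving the means $Z^\sigma_1$ to expert $\tau(m)$ and the means $(1-\varepsilon)Z^\sigma_1+\varepsilon Z^\sigma_2$ to expert $\tau(1)$. The new matrix is in $\cM_{n,d}$, and its best expert is $\tau(m)$.

Let $E$ be the event that the algorithm stops within $T$ queries, outputs $\tau(1)$, and has $W_m\le\ell/4000$. In the modified environment, $E$ has probability at most $\delta$. Lemma~\ref{lem:cm} with $w=\ell/2000$ and $x=\ell/10$ gives
\[
\PP_{\tau,\sigma}(E)\le\delta^{0.899}+\delta^{10}\le0.3\ .
\]
Under $\PP_{\tau,\sigma}$, the algorithm stops within $T$ queries and outputs $\tau(1)$ with probability at least $3/4-\delta\ge1/2$. Subtract, and average over $(\tau,\sigma)$.
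\end{proof}

\paragraph{Conclusion:} Lemmas~\ref{lem:transfer} and~\ref{lem:verif} give $\EE_\QQ[W_m]\ge\ell/80000$. By \eqref{eq:XY}, we have $0\le Z^\sigma_{1j}-Z^\sigma_{mj}\le\sqrt{v_m}/2+Y_{1\sigma(j)}$. Using again the independence of $\sigma$ under $\QQ$,
\[
\EE_\QQ[W_m]\le\Big(\frac{v_m}2+\frac{u_1}2\Big)\EE_\QQ[N_m]\le(u_1\vee v_m)\,\EE_\QQ[N_m]\ .
\]
Summing over $m$, and using \eqref{eq:one} and \eqref{eq:theta}, we obtain
\[
T\ \ge\ \sum_{m=2}^n\EE_\QQ[N_m]\ \ge\ \frac{\ell}{80000}\sum_{m=2}^n\frac1{u_1\vee v_m}\ \ge\ \frac{C}{320000}\ .
\]
This contradicts the definition of $T$. Hence $\PP_{\tau,\sigma}(N\ge T+1)\ge1/4$ for some $(\tau,\sigma)$, which proves the theorem with $c=10^{-9}$. \qed

\section{Technical results}

The following change-of-measure inequality is standard; compare \cite{MT}.

\begin{lemma}\label{lem:cm}
Consider an algorithm that makes a bounded number of queries, and two environments with standard Gaussian noise and means $\mu$ and $\mu'$. Let $W$ be the sum of $(\mu_{ij}-\mu'_{ij})^2$ over the queries $(i,j)$ made, with multiplicity. Let $w,x>0$, and let $E$ be an event determined by the transcript and the internal randomness, on which $W\le w$. Then
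\[
\PP_\mu(E)\le e^{x+w/2}\,\PP_{\mu'}(E)+e^{-x^2/(2w)}\ .
\]
\end{lemma}

\begin{proof}
Let $D_s$ be the entry of $\mu-\mu'$ at the $s$-th query, and let $\xi_s$ be the $s$-th observation minus its mean under $\mu$. Put $U=\sum_sD_s\xi_s$. The likelihood ratio $d\PP_\mu/d\PP_{\mu'}$ equals $e^{U+W/2}$, so
\[
\PP_\mu(E\cap\{U\le x\})\le e^{x+w/2}\,\PP_{\mu'}(E)\ .
\]
Under $\PP_\mu$, the variable $\exp(\lambda U-\lambda^2W/2)$ has mean one for every $\lambda$. Markov's inequality with $\lambda=x/w$ gives $\PP_\mu(U>x,\ W\le w)\le e^{-x^2/(2w)}$.
\end{proof}

\end{document}
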